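# When Feature Under-reporting Leads to Under-selection: An Exact Turning-Point Law for Bayes-Optimal Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Public agencies rank people using records that are more complete for some groups than for others. It is widely believed that, when few people are selected, the less documented group is selected too rarely. The theory behind this belief is largely Gaussian. We determine exactly how far the Gaussian conclusion extends for the Bayes-optimal score.

Take $d\ge2$ features whose density $p$ is positive and continuous on an open convex set and zero elsewhere. Hide a block of features in a group defined by a convex eligibility rule, and leave everyone else fully recorded. The *turning-point law* says that the group is weakly under-selected below some overall selection rate and weakly over-selected above it. For linear risks and features with finite mean, the law holds for all such groups, blocks and coefficients if and only if $p^{-1/(d+1)}$ is convex. For logistic risks, it holds if and only if $p$ is log-concave.

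For log-concave features and linear risks, we also give dimension-free bounds on the location of the turning point and on the size of the disparity in the tail. Under-selection persists when hidden values are confused with true zeros, provided that the groups share a feature distribution, its nonzero part meets the same shape conditions, and the hidden block raises risk.

## 1 Introduction

Risk scores in child welfare, health care and other public services are computed from administrative records. A service that was paid for privately often leaves no trace in these records, and the corresponding feature is entered as zero. Eubanks [11] argued that this directs scrutiny toward the families about whom the state knows most.

Akpinar, Lipton and Chouldechova [3] formalized the problem as *differential feature under-reporting*. They analyzed least squares with Gaussian features, one of which is under-reported. The selection disparity then changes sign at one turning point, and above it the under-reported group can be either over-selected or under-selected. In their experiments the effect, when present, was almost always under-selection.

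Least squares on zero-filled data is misspecified, so an agency might hope that a better learner would remove the effect. We therefore study the most accurate score that the records permit. The usual argument, going back to Phelps [19], is that less information pulls scores toward the mean and hence below a high threshold. This is correct for Gaussian scores. In general, a less variable score can exceed a high threshold more often, and two score distributions can cross many times.

We find the condition that makes the argument valid.

- **Direction.** For linear and logistic risks, we characterize the continuous populations in which every convexly defined group obeys the turning-point law, when everyone else is fully recorded (Theorems 3 and 4). The conditions allow skewed and strongly dependent features and, for linear risks, heavy tails.
- **Location and size.** For log-concave features and linear risks, the risk density at the turning point is at least $e^{-e}$ times its maximum. Further out in the tail, the selection shortfall is proportional to the mean squared error caused by under-reporting, up to factors determined by that density and the threshold (Theorem 5).
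- **True zeros.** For groups with a common feature distribution and one hidden block that raises risk, the shape condition is needed only among people whose block is truly nonzero (Proposition 8).

The proofs rest on one observation. The selection gap is minus the derivative, with respect to the threshold, of the value of the missing information. That value inherits the concavity properties of the feature density, although the Bayes score itself need not be linear, convex or concave.

## 2 Background and related work

**Under-reporting.** Adams et al. [1] study identification with an under-reported exposure, and Zhou et al. [22] study prediction when reporting rates shift between domains. We use the model and fairness metric of [3]. Our results concern a different learner, so they do not contradict the over-selection that [3] find for least squares.

**Statistical discrimination.** The classical models of Phelps [19] and Aigner and Cain [2] are Gaussian, as is the admissions model of Garg, Li and Monachou [15]. Closest to our question, Emelianov et al. [9] show that Bayes-optimal selection under-represents the noisier group below a cutoff budget and over-represents it above. Their proofs assume normal distributions, and they examine other laws by simulation.

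Without distributional assumptions, Blackwell's theorem compares convex payoffs across groups; see Escudé et al. [10]. A selection probability is not a convex payoff. Khani and Liang [17] study the differences in loss that feature noise creates. Theorem 5 relates loss to selection.

**Rotations and convexity.** Johnson and Myatt [16] and Ganuza and Penalva [13] develop the economic consequences of posterior-mean distributions that cross once. Theorem 3 derives such a crossing, against full information, from the shape of the joint density. We know of no earlier result of this generality, or of a converse.

Our tools are the Prékopa–Leindler and Borell–Brascamp–Lieb inequalities [5, 6, 14, 21]. Both have a long history in economics [4, 7]. In particular, Caplin and Nalebuff [7] used the same exponent $-1/(d+1)$ to obtain quasi-concave profits. The link between integrated distribution functions and single crossing is classical [8].

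## 3 Problem setup

**Setting.** Following [3], a person has latent features $Z\in\mathbb R^d$, a group $G\in\{0,1\}$ and a mask $\xi\in\{0,1\}^d$. Both groups have positive probability. The agency sees only $X=Z\odot\xi$. The true risk is
$$Y=\sigma(U),\qquad U=\alpha+\beta^{T}Z,\qquad \beta\ne0 .$$
The link $\sigma$ is continuously differentiable with $\sigma'>0$, and we assume $\mathbb E|Y|<\infty$ throughout. The risk is *linear* if $\sigma(u)=u$ and *logistic* if $\sigma(u)=1/(1+e^{-u})$. Training labels may be noisy, as long as their mean given $(Z,\xi,G)$ is $Y$.

**The score.** We study the group-blind Bayes-optimal score $\hat Y=\mathbb E[Y\mid X]$. If $Z$ has a density, zeros reveal the mask almost surely, as they do in the Gaussian analysis of [3]. Section 6 allows true zeros.

**Excess selection rates.** The agency selects the share $C\in(0,1)$ of the population with the highest scores, breaking ties at random.

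**Definition 1 (Excess selection rate [3]).** $\Delta(g,C)$ is the selection rate of group $g$ when ranking by $\hat Y$, minus its selection rate when ranking by $Y$. The group is *under-selected* if $\Delta(g,C)<0$ and *over-selected* if $\Delta(g,C)>0$.

**Selection gaps.** For a random vector $V$ of available information, define
$$M=\mathbb E[Y\mid V],\qquad \Gamma(y)=P(Y>y)-P(M>y).$$
A positive gap means that partial information puts too few people above $y$. The left limit is $\Gamma(y-)=P(Y\ge y)-P(M\ge y)$.

For $S\subseteq[d]$, let $\Gamma_S$ be the gap for $V=Z_S$ under the law of $Z$ given $\xi=1_S$. For a group, write
$$\Gamma^g(y)=P(Y>y\mid G=g)-P(\hat Y>y\mid G=g).$$

**Lemma 2 (From gaps to excess selection).** *Suppose that $Z$ has a density and group 1 is fully reported. Let $y$ satisfy $P(Y>y)=C$.*

1. *$\Gamma^0=\sum_{S\ne[d]}P(\xi=1_S\mid G=0)\,\Gamma_S$.*
2. *If $\Gamma^0(y)\ge0$, then $\Delta(0,C)\le0$. If $\Gamma^0(y)\le0$, then $\Delta(0,C)\ge0$.*
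3. *Suppose also that the risk density of group 1 is positive near $y$. Then $\Gamma^0(y-)>0$ implies $\Delta(0,C)<0$, and $\Gamma^0(y)<0$ implies $\Delta(0,C)>0$.*

The lemma does not require $Z\perp G$. Appendix A summarizes the assumptions of each result, and Appendices B and C contain the proofs.

## 4 Direction of the selection rate disparity

**A single turning point.** We use the convention $0^{-1/N}=\infty$.

**Theorem 3 (Single crossing).** *Let $(U,V)$ have a density $p$ on $\mathbb R^n$, $n\ge1$. Assume one of the following.*

- *(a) The risk is linear and $p^{-1/(n+1)}$ is convex.*
- *(b) Both $p$ and $\sigma'$ are log-concave.*

*Then there is a turning point $T\in\mathbb R$ such that*
$$\Gamma(y)\le0\ \text{ for }y<\sigma(T),\qquad \Gamma(y)\ge0\ \text{ for }y\ge\sigma(T).$$
*In case (b), $T$ can be chosen so that $P(Y>\sigma(T))>0$, and so that $\Gamma(y)>0$ and $\Gamma(y-)>0$ at every $y>\sigma(T)$ with $P(Y>y)>0$.*

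Case (a) contains all log-concave densities, as well as multivariate Student and Lomax densities with finite mean. Case (b) contains the linear, logistic, probit and exponential links. The vector $V$ can be a subset of the features that omits some feature with a nonzero coefficient. In case (b) it can also be a linear measurement of log-concave features with independent log-concave noise, as in a non-Gaussian Phelps model.

**The exact scope of the law.** An *eligibility design* consists of a convex set $K$ with $0<P(Z\in K)<1$, a block of features $H\subseteq[d]$ and a reporting rate $m\in[0,1)$. Group 0 consists of the people with $Z\in K$, such as those who fail a linear means test for public insurance. Within this group, the block $H$ is hidden with probability $1-m$, independently of $Z$. Nothing else is hidden.

The design obeys the *turning-point law* if there is $C^*\in[0,1]$ with
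$$\Delta(0,C)\le0\ \text{ for }C<C^*,\qquad \Delta(0,C)\ge0\ \text{ for }C>C^*.$$

**Theorem 4 (Characterization).** *Let $d\ge2$. Let $Z$ have a density $p$ that is positive and continuous on an open convex set $\Omega$ and zero elsewhere.*

1. *Suppose $\mathbb E\|Z\|<\infty$. The turning-point law holds for every eligibility design and every linear risk if and only if $p^{-1/(d+1)}$ is convex.*
2. *The law holds for every eligibility design and every logistic risk if and only if $p$ is log-concave.*

*When the condition fails, the law fails for some polytope $K$, with $H=\{1\}$ and any $m<1$. In part 1, the coefficients can be prescribed arbitrarily subject to $\beta_1\neq0$.*

Group 0 is usually non-Gaussian even in a Gaussian population, because it is cut out by $K$.

**Take-away.** Under these shape conditions, under-selection at high thresholds is a property of the most accurate score. Better imputation or more training data cannot remove it by improving accuracy. Moreover, a positive gap at one threshold rules out a negative gap at every higher threshold. An audit at a moderate selection rate therefore carries information about rates at which data are scarce.

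## 5 Location and size of the disparity

**Dimension-free bounds.** Let the risk be linear, and let $q$ be the density of $Y$. Define
$$\Lambda(t)=\log\frac{\sup q}{q(t)},\qquad \tau=\sup\{t:\Lambda(t)\le e\},\qquad \ell=\mathbb E[(Y-M)^2].$$
Thus $\tau$ is the point in the upper tail beyond which the density is below $e^{-e}\approx6.6\%$ of its peak.

**Theorem 5 (Location and size).** *Let the risk be linear, and let $(Y,V)$ have a log-concave density in any dimension.*

1. *Every turning point satisfies $\Lambda(T)\le e$. Hence $\Gamma(t)>0$ and $\Gamma(t-)>0$ whenever $t>\tau$ and $P(Y>t)>0$.*
2. *Choose units so that $\sup q=1$. Let $t>\tau$ satisfy $4\le\Lambda(t)<\infty$, and let $\delta>0$ satisfy $q(t+\delta)\ge q(t)/e$. Then*
$$\frac{\delta^2}{700\,\Lambda(t)^2}\,q(t)\,\ell\ \le\ \Gamma(t)\ \le\ \frac{15\,\Lambda(t)^2}{\delta}\,q(t)\,\ell .\tag{1}$$

Part 1 is in the spirit of Fradelizi's bound on a log-concave density at its mean [12]. It covers the top 6.6% of an exponential risk distribution and about the top 1% of a normal one, for every log-concave joint law with that marginal. The tail beyond $\tau$ can be empty when $q$ ends abruptly. Example D.1 shows that no guarantee in terms of the selection rate alone is possible.

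In part 2, the number of features, their dependence and the choice of hidden features enter only through $\ell$. The numerical constants are not optimized.

**Arbitrary reporting patterns.** Averaging over masks allows different people to lack different features.

**Corollary 6 (One under-reported group).** *Suppose that $Z$ has a density and group 1 is fully reported.*

1. *Suppose that $\sigma'$ is log-concave and that $Z$ is log-concave given each incomplete mask. Then there is $C^*>0$ such that $\Delta(0,C)\le0$ for all $C<C^*$.*
2. *Suppose that the risk is linear and that, within group 0, $Z$ is log-concave and independent of $\xi$. Compute $\tau$ from the risk density of group 0. For every mask distribution, $\Delta(0,C)\le0$ whenever $C=P(Y>y)$ with $y>\tau$. The inequality is strict if both groups have positive risk density near $y$ and some feature with $\beta_j\neq0$ is hidden with positive probability.*

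Part 1 includes reporting that depends on the hidden values. For example, it applies if group 0 is log-concave and, given $Z$, its features are reported independently with logistic or probit probabilities in linear functions of $Z$.

**Corollary 7 (Two under-reported groups).** *Suppose that the risk is linear and that $Z$ has a log-concave density and is independent of $(G,\xi)$. With the units, $t$ and $\delta$ of Theorem 5, the bounds (1) hold for $\Gamma^g$ with $\ell$ replaced by $\ell_g=\mathbb E[(Y-\hat Y)^2\mid G=g]$. In particular, group 0 has a smaller share of scores above $t$ than group 1 if*
$$\ell_0>10500\,\Lambda(t)^4\delta^{-3}\,\ell_1 .$$

This margin is crude, but it cannot simply be dropped. When both records are incomplete, the less informative one can exceed a threshold more often, arbitrarily far in the tail (Example D.2).

## 6 Under-reporting with true zeros

Many people never use a given service, and their records look the same as those of unreported users. Write $Z=(Z_H,W)$, where $W$ is always observed. Let $B=\{Z_H\ne0\}$ be the event that a person is a user, and let $f_0(W)$ be the risk when $Z_H=0$.

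**Proposition 8 (True zeros).** *Let $Z$ be independent of $(G,\xi)$, with $P(B)>0$. In group $g$, let the block $H$ be reported with probability $m^g$ and hidden otherwise, where $m^0<m^1$. Assume the following.*

- *Given $B$, the pair $(U,W)$ satisfies the hypotheses of Theorem 3. Denote its gap by $\Gamma_B$ and its turning point by $T$.*
- *Use raises risk: $f_0(W)\le\mathbb E[Y\mid W,B]$ almost surely on $B$.*

*Then, for all $y$,*
$$P(\hat Y>y\mid G=1)-P(\hat Y>y\mid G=0)\ \ge\ (m^1-m^0)\,P(B)\,\Gamma_B(y),$$
*with equality if $P(B)=1$. The right side is nonnegative for $y\ge\sigma(T)$.*

Non-users may have any distribution. The second assumption holds whenever the hidden features and their coefficients are nonnegative. It cannot be omitted: a protective feature with true zeros can reverse the disparity at every threshold (Example D.3).

## 7 Discussion

The claim that less information leads to less selection at the top has mostly rested on Gaussian calculations. For Bayes-optimal scores and convexly defined groups, Theorem 4 identifies the populations in which the full Gaussian pattern is guaranteed. The condition is log-concavity for logistic risks and a weaker convexity condition for linear risks.

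The results have four main limits.

- They concern populations, and say nothing about finite training samples.
- The risk index and the visible features must have a joint density in each population to which Theorem 3 is applied. Purely discrete records are not covered.
- The converse in Theorem 4 uses narrow groups. A particular group may obey the law in a population that violates the condition.
- With arbitrary masks in both groups, we determine the direction only under the margin of Corollary 7.

Whether under-selection harms or benefits a group depends on whether selection brings support or scrutiny.

## A Summary of assumptions

| Result | Risk | Distribution | Reporting |
|---|---|---|---|
| Theorem 3(a) | linear | $p^{-1/(n+1)}$ convex | one information set |
| Theorem 3(b) | $\sigma'$ log-concave | log-concave | one information set |
| Theorem 4 | linear or logistic | positive and continuous on $\Omega$; finite mean if linear | eligibility designs |
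| Theorem 5 | linear | log-concave | one information set |
| Corollary 6(1) | $\sigma'$ log-concave | log-concave given each incomplete mask | group 1 complete |
| Corollary 6(2) | linear | group 0 log-concave | group 1 complete; $Z\perp\xi$ in group 0 |
| Corollary 7 | linear | log-concave | $Z\perp(G,\xi)$ |
| Proposition 8 | as in Theorem 3; use raises risk | as in Theorem 3, among users | one block; $Z\perp(G,\xi)$ |

## B Additional theorems

**Cited inequalities.** We use two published results [5, 6, 14, 21].

**(PL)** Let $f,g,h\ge0$ be measurable on $\mathbb R^k$, and let $\lambda\in(0,1)$. If $h(\lambda v_1+(1-\lambda)v_0)\ge f(v_1)^\lambda g(v_0)^{1-\lambda}$ for all $v_0,v_1$, then $\int h\ge(\int f)^\lambda(\int g)^{1-\lambda}$. Consequently, integrating variables out of a log-concave function leaves a log-concave function.

**(BBL)** Let $f:\mathbb R^a\times\mathbb R^b\to[0,\infty]$ have $f^{-1/N}$ convex, and put $F(x)=\int f(x,z)\,dz$. If $N>b$, then $F^{-1/(N-b)}$ is convex. If $N=b$, then $F$ is quasi-concave. Infinite values are handled by restricting $\min(f,j)$ to a ball of radius $j$ and letting $j\to\infty$.

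It follows that both classes of densities in Theorem 3 are closed under marginalization. They are also closed under invertible affine maps and conditioning on convex sets of positive probability. Thus, if $Z$ belongs to either class and $\beta_{S^c}\ne0$, so does $(U,Z_S)$. If $\beta_{S^c}=0$, the gap for $V=Z_S$ vanishes identically. We take all such densities to be zero off the interior of their support.

**The value of the missing information.** Let $(U,V)$ have density $p$ on $\mathbb R\times\mathbb R^k$, where $k=n-1$. If $k=0$, omit all integrals over $v$. Define
$$D(t)=\mathbb E(Y-\sigma(t))_+-\mathbb E(M-\sigma(t))_+,\qquad c_\pm(t,v)=\int\big(\pm(\sigma(u)-\sigma(t))\big)_+\,p(u,v)\,du .$$
If selecting a person pays $Y-\sigma(t)$, then $D(t)$ is the payoff lost by observing only $V$.

**Lemma B.1.** *We have*
$$D(t)=\int\min\{c_+(t,v),c_-(t,v)\}\,dv.\tag{2}$$
*The function $D$ is nonnegative, locally Lipschitz, and tends to $0$ at $\pm\infty$. Its one-sided derivatives are*
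$$D'(t+)=-\sigma'(t)\,\Gamma(\sigma(t)),\qquad D'(t-)=-\sigma'(t)\,\Gamma(\sigma(t)-).\tag{3}$$
*For a linear risk with $\mathbb EY^2<\infty$, we have $\int D=\ell/2$.*

**Lemma B.2.** *Let $g$ be log-concave and integrable on $\mathbb R$, positive near $0$, with $g(0)=1$. Put $A_\pm=\int_0^\infty u\,g(\pm u)\,du$ and $A=\min(A_+,A_-)$. For $\lambda\in(0,1)$ and both signs,*
$$\int_0^\infty u\,g(\pm u)^\lambda\,du\ \ge\ e^{(2-e)(1-\lambda)}A .$$

**Lemma B.3 (Interpolation inequality).** *In the setting of Theorem 5, let $I$ be the open interval on which $q>0$. For $s,y\in I$ and $\lambda\in(0,1)$,*
$$D(\lambda s+(1-\lambda)y)\ \ge\ \lambda^2\left(e^{2-e}\,\frac{q(y)}{q(s)}\right)^{1-\lambda}D(s).\tag{4}$$

## C Proofs

**Lemma 2.** Since $Z$ has a density, $X$ determines $\xi$ almost surely. On $\{\xi=1_S\}$ we therefore have $\hat Y=\mathbb E[Y\mid Z_S,\xi=1_S]$. This equals $Y$ when $S=[d]$, and every other mask occurs only in group 0. Part 1 follows.

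We also obtain $P(\hat Y>y)=C-P(G=0)\Gamma^0(y)$. The event $E$ of being selected by $\hat Y$ has probability $C$, and
$$\{\hat Y>\tilde y\}\subseteq E\subseteq\{\hat Y\ge\tilde y\}$$
for some $\tilde y$. Hence $E$ and $\{\hat Y>y\}$ are nested.

If $\Gamma^0(y)\ge0$, then $E$ contains $\{\hat Y>y\}$ up to a null set. Since $\hat Y=Y$ in group 1, this gives $\Delta(1,C)\ge0$. As $\sum_gP(G=g)\Delta(g,C)=0$, we conclude that $\Delta(0,C)\le0$. The other sign is symmetric.

If $\Gamma^0(y-)>0$, then $P(\hat Y\ge y)<C$, so $\tilde y<y$. Group 1 gains its members with risk in $(\tilde y,y)$, who have positive mass. If $\Gamma^0(y)<0$, then $\tilde y>y$, and group 1 loses its members with risk in $(y,\tilde y)$. ∎

**Lemma B.1.** Put $a=\mathbb E[(Y-\sigma(t))_+\mid V]$ and $b=\mathbb E[(\sigma(t)-Y)_+\mid V]$. Then $M-\sigma(t)=a-b$, and $a-(a-b)_+=\min(a,b)$. This proves (2). It also gives $0\le D(t)\le\min(\mathbb Ea,\mathbb Eb)$, so $D$ vanishes at $\pm\infty$.

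For integrable $R$, the function $y\mapsto\mathbb E(R-y)_+$ is Lipschitz, with right derivative $-P(R>y)$ and left derivative $-P(R\ge y)$. This gives the Lipschitz claim and (3).

Finally, $r^2/2=\int[(r-t)_+-(r-t)1\{t<0\}]\,dt$, with a nonnegative integrand. Take expectations at $r=Y$ and $r=M$ and subtract. Since $\mathbb EY=\mathbb EM$, this yields $\int D=(\mathbb EY^2-\mathbb EM^2)/2=\ell/2$. ∎

**Theorem 3.** We first show that $D$ is quasi-concave.

*Case (a).* If $k=0$, then (2) is the minimum of a nonincreasing and a nondecreasing function, and is quasi-concave. Let $k\ge1$, and put $\varphi=p^{-1/(n+1)}$. The function
$$(a,b)\mapsto b\,(a/b)^{(n+1)/n},\qquad a\ge0,\ b>0,$$
is the perspective of a convex function. It is therefore convex, and it is nondecreasing in $a$. Substituting $a=\varphi(u,v)$ and $b=\pm(u-t)$ shows that
$$\big[(\pm(u-t))_+\,p(u,v)\big]^{-1/n}$$
is jointly convex in $(t,u,v)$.

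Integrate over $u$. Since $n-1=k$, (BBL) shows that $c_+^{-1/k}$ and $c_-^{-1/k}$ are convex in $(t,v)$. Their maximum, which is $\min(c_+,c_-)^{-1/k}$, is convex too. Now integrate over $v\in\mathbb R^k$. The case $N=b$ of (BBL), together with (2), shows that $D$ is quasi-concave.

*Case (b).* As observed by Pratt [20], the function
$$(\sigma(u)-\sigma(t))_+=\int1\{t<x<u\}\,\sigma'(x)\,dx$$
is log-concave in $(t,u)$, by (PL). The same holds with $t$ and $u$ exchanged. By (PL), $c_+$ and $c_-$ are log-concave. So is their minimum, and another application of (PL) shows that $D$ is log-concave.

*Conclusion.* Let $I$ be the projection of the open convex set $\{p>0\}$ onto the first coordinate. For $t\in I$, both $c_\pm(t,v)$ are positive on a nonempty open set of $v$, so $D(t)>0$. Outside $I$, one of them vanishes identically, so $D=0$.

Let $T\in I$ be the largest maximizer of $D$. Then $D$ is nondecreasing before $T$ and nonincreasing after it, and (3) gives the stated signs. Outside the range of $\sigma$, the gap is zero.

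In case (b), concavity of $\log D$ makes both one-sided derivatives of $D$ strictly negative at every $t\in I$ with $t>T$. This gives the strict inequalities. ∎

**Theorem 4.** *Sufficiency.* The people with incomplete records have density proportional to $p1_K$. If $\beta_H=0$, then $\Gamma^0=0$ and so $\Delta(0,\cdot)=0$. Otherwise, the closure properties in Appendix B allow us to apply Theorem 3 to $(U,Z_{H^c})$. Lemma 2 then gives the law with $C^*=P(Y>\sigma(T))$.

*Necessity.* We use the following construction for both links. Suppose $\beta_1\ne0$. Take $z_1,z_3\in\Omega$ with midpoint $z_2$, such that $z_3-z_1$ is not parallel to the first coordinate vector $e_1$ and $\beta^T(z_3-z_1)>0$. Put
$$t_i=\alpha+\beta^Tz_i,\qquad b=\frac{z_3-z_1}{t_3-t_1},\qquad z(x)=z_1+(x-t_1)b .$$
For an affine function $w$ that is positive on $[t_1,t_3]$, define
$$\Psi(t)=\sigma'(t)\,p(z(t))\,w(t)^{d+1}.$$

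*Claim. If $\Psi(t_2)<\min\{\Psi(t_1),\Psi(t_3)\}$, the law fails for some polytope $K$, with $H=\{1\}$ and any $m<1$.*

Choose a compact interval $J$ containing $[t_1,t_3]$ in its interior, with $z(J)\subset\Omega$ and $w>0$ on $J$. Complete $b,e_1$ to a basis by vectors $f_3,\dots,f_d$. Subtracting multiples of $b$, we may assume $\beta^Tf_i=0$. Introduce coordinates
$$z=z(x)+r\,e_1/\beta_1+\sum_{i=3}^d\zeta_if_i .$$
Then $U=x+r$, and the visible features $(Z_2,\dots,Z_d)$ are an invertible affine function of $(x,\zeta)$. For small $\varepsilon>0$, the set
$$K_\varepsilon=\{x\in J,\ |r|\le\varepsilon w(x),\ |\zeta_i|\le\varepsilon w(x)\text{ for all }i\}$$
is a compact polytope inside $\Omega$.

Let $D_\varepsilon$ be the function $D$ for the population conditioned on $K_\varepsilon$. By (2), up to a positive factor independent of $t$, it equals
$$\int_J\int_{\|\zeta\|_\infty\le\varepsilon w(x)}\ \min_\pm\int_{|r|\le\varepsilon w(x)}\big(\pm(\sigma(x+r)-\sigma(t))\big)_+\,p(z)\,dr\,d\zeta\,dx .$$
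The minimum vanishes unless $|x-t|<\varepsilon w(x)$.

Fix $t$ in the interior of $J$. Substitute $x=t+\varepsilon x'$, $r=\varepsilon r'$ and $\zeta=\varepsilon\zeta'$, and divide by $\varepsilon^{d+1}$. The rescaled integrands are uniformly bounded and have uniformly bounded support. By dominated convergence, the expression tends to
$$\sigma'(t)\,p(z(t))\,(2w(t))^{d-2}\int_{-w(t)}^{w(t)}\frac{(w(t)-|x'|)^2}{2}\,dx'=\frac{2^{d-2}}{3}\,\Psi(t).$$

For small $\varepsilon$ we therefore have $D_\varepsilon(t_2)<\min\{D_\varepsilon(t_1),D_\varepsilon(t_3)\}$. Since $D_\varepsilon$ is locally Lipschitz, it has points of differentiability $s_1\in(t_1,t_2)$ and $s_2\in(t_2,t_3)$ with
$$D_\varepsilon'(s_1)<0<D_\varepsilon'(s_2).$$

Each slice $\Omega\cap\{U=s_i\}$ is a nonempty open subset of a hyperplane of dimension at least one. It is not compact, so it differs from $K_\varepsilon\cap\{U=s_i\}$. The open set $\Omega\setminus K_\varepsilon$ thus meets both hyperplanes, and group 1 has positive risk density near each $\sigma(s_i)$.

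Put $C_i=P(U>s_i)$, so that $0<C_2<C_1<1$. Equation (3) and Lemma 2 give
$$\Delta(0,C_1)<0<\Delta(0,C_2).$$
This contradicts the law and proves the claim.

*Part 1.* Suppose that $\varphi=p^{-1/(d+1)}$ is not convex. By continuity, there are $z_1,z_3\in\Omega$ whose midpoint satisfies
$$\varphi(z_2)>\tfrac12\big(\varphi(z_1)+\varphi(z_3)\big).$$
A small perturbation, and an exchange of the endpoints if needed, gives the required conditions on $z_3-z_1$. Choose $w$ with $w(t_i)=\varphi(z_i)$ for $i=1,3$. Then $\Psi(t_1)=\Psi(t_3)=1>\Psi(t_2)$, and the claim applies.

*Part 2.* Suppose that $p$ is not log-concave. Choose $z_1,z_3\in\Omega$ with $p(z_2)^2<p(z_1)p(z_3)$ and with $z_3-z_1$ not parallel to $e_1$. Consider the vectors $\beta$ satisfying
$$e^{\beta^Tz_2}p(z_2)<\min_{i=1,3}e^{\beta^Tz_i}p(z_i).$$
They form an open set, which contains every $\beta$ that equalizes the two endpoint values. Choose $\beta$ in this set with $\beta_1\ne0$ and $\beta^T(z_3-z_1)\ne0$, and exchange the endpoints if needed.

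For the logistic link, $e^{-\alpha}\sigma'(\alpha+\beta^Tz)\to e^{\beta^Tz}$ as $\alpha\to-\infty$. The claim therefore applies with $w\equiv1$ and sufficiently negative $\alpha$. ∎

**Lemma B.2.** By symmetry it suffices to treat the plus sign. If $A_+>A_-$, set $g$ to zero beyond a positive point chosen so that $A_+=A_-$. This preserves the hypotheses and $A$, and decreases the left side. We may thus assume $A=A_+\le A_-$.

By Jensen's inequality for the probability measure $u\,g(u)\,du/A$ on $(0,\infty)$, it suffices to prove
$$\int_0^\infty u\,g\log g\,du\le(e-2)A.\tag{5}$$
This is immediate if $g\le1$ on $(0,\infty)$. Otherwise, the right derivative of $\log g$ at $0$ is positive and finite. Both sides of (5) scale alike under dilation, so we may take this derivative to be $1$. Then $g(u)\le e^u$ everywhere, and
$$A\le A_-\le\int_0^\infty ue^{-u}\,du=1 .$$

We compare $g$ with $g_*(u)=e^u1\{u\le1\}$ through their distribution functions, in the manner of [18]. For $h\in\{g,g_*\}$, put
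$$N_h(x)=\int_0^\infty u\,1\{h(u)>e^x\}\,du .$$
Fubini's theorem gives
$$\int_0^\infty u\,h\,du=\int_{\mathbb R} N_h(x)e^x\,dx,\qquad \int_0^\infty u\,h\log h\,du=\int_{\mathbb R} N_h(x)(1+x)e^x\,dx .$$
For $g_*$, these two integrals equal $1$ and $e-2$, and $N_{g_*}(x)=\frac12(1-x_+^2)_+$. Set $R=N_g-AN_{g_*}$, so that $\int Re^x\,dx=0$. Let $\bar x=\sup_{u>0}\log g(u)>0$.

On $(-\infty,0]$, the function $R$ is nonincreasing because $N_{g_*}$ is constant.

For $0\le x<\bar x$, the set $\{u>0:g(u)>e^x\}$ is an interval. Its right endpoint is nonincreasing in $x$. Since $\log g$ has slope at most $1$ on $[0,\infty)$, its left endpoint $a(x)$ satisfies $a(0)=0$ and $a(x')-a(x)\ge x'-x$ for $x<x'<\bar x$. Hence
$$N_g(x)-N_g(x')\ \ge\ \tfrac12(x'^2-x^2)\ \ge\ A\big(N_{g_*}(x)-N_{g_*}(x')\big).$$
Thus $R$ is nonincreasing on $(-\infty,\bar x)$. Also, $R\le0$ on $[\bar x,\infty)$.

Together with $\int Re^x\,dx=0$, this gives a finite $x_0$ such that $(x-x_0)R(x)\le0$ almost everywhere. Therefore
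$$\int R(x)(1+x)e^x\,dx=\int R(x)(x-x_0)e^x\,dx\le0,$$
which is (5). ∎

**Lemma B.3.** Put $t=\lambda s+(1-\lambda)y$. Define $\omega(v)=\min_\pm c_\pm(s,v)/p(s,v)$ where $p(s,v)>0$, and $\omega(v)=0$ elsewhere. By (2), $\int p(s,v)\omega(v)\,dv=D(s)$.

Let $v=\lambda v_1+(1-\lambda)v_0$. A change of variables and log-concavity give
$$c_\pm(t,v)=\lambda^2\int_0^\infty u\,p(t\pm\lambda u,v)\,du\ \ge\ \lambda^2p(y,v_0)^{1-\lambda}\int_0^\infty u\,p(s\pm u,v_1)^\lambda\,du .$$
If $p(s,v_1)>0$, apply Lemma B.2 to $g(u)=p(s+u,v_1)/p(s,v_1)$. This function is integrable because log-concave densities decay exponentially. We obtain
$$\min_\pm c_\pm(t,v)\ \ge\ \lambda^2e^{(2-e)(1-\lambda)}\,p(y,v_0)^{1-\lambda}\big(p(s,v_1)\,\omega(v_1)^{1/\lambda}\big)^\lambda .$$
The same bound is trivial if $p(s,v_1)=0$. By (PL),
$$D(t)\ \ge\ \lambda^2e^{(2-e)(1-\lambda)}\,q(y)^{1-\lambda}\left(\int p(s,v)\,\omega(v)^{1/\lambda}\,dv\right)^{\lambda}.$$
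Jensen's inequality for the density $p(s,\cdot)/q(s)$ bounds the last factor below by $q(s)^{\lambda-1}D(s)$. This proves (4). ∎

**Theorem 5.** By the proof of Theorem 3, $-\log D$ is finite and convex on $I$. Let $\theta$ be any of its subgradients at $s\in I$. Taking $\lambda=1-\varepsilon$ in (4) gives
$$\varepsilon(s-y)\theta\ \ge\ \log\frac{D(s+\varepsilon(y-s))}{D(s)}\ \ge\ 2\log(1-\varepsilon)+\varepsilon\big(2-e+\Lambda(s)-\Lambda(y)\big).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. For all $y\in I$,
$$(s-y)\,\theta\ \ge\ \Lambda(s)-\Lambda(y)-e .\tag{6}$$

*Part 1.* By (3), a turning point $T$ maximizes $D$, so we may take $s=T$ and $\theta=0$. Letting $\Lambda(y)\to0$ gives $\Lambda(T)\le e$, and hence $T\le\tau$. The strict inequalities follow from Theorem 3(b).

*Part 2, preliminaries.* Write $\Lambda=\Lambda(t)$. By (3), $\Gamma(t)=\theta_tD(t)$, where $\theta_t$ is the right derivative of $-\log D$ at $t$.

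Let $L(x)$ be the length of the interval $\{s:\Lambda(s)\le x\}$. The function $L$ is nonnegative, nondecreasing and concave on $(0,\infty)$. Thus, for $a>0$,
$$1=\int_0^\infty L(x)e^{-x}\,dx\ \ge\ L(a)\int_0^\infty\min(x/a,1)\,e^{-x}\,dx=L(a)\,\frac{1-e^{-a}}{a}.\tag{7}$$

Suppose $s\in I$ and $\Lambda(s)\ge4$. Let $\Lambda(y)\to0$ in (6), and use $|s-y|\le L(\Lambda(s))$. By (7), every subgradient at $s$ satisfies
$$|\theta|\ge(1-e/4)(1-e^{-4})>0.31,\tag{8}$$
with positive sign to the right of $T$ and negative sign to the left.

*Upper bound.* Taking $s=t$ and $y=t+\delta$ in (6) gives $\theta_t\le(e+1)/\delta$.

Next apply (4) with $s=t$ and $\lambda=2/\Lambda\le1/2$, and integrate over $y\in I$. We have $q(t)^\lambda=e^{-2}$, and $\int q^{1-\lambda}\ge1$ because $q\le1$. Therefore
$$\frac\ell2=\int D\ \ge\ (1-\lambda)\lambda^2e^{2-e}q(t)^{\lambda-1}D(t)\ \ge\ \frac{2e^{-e}}{\Lambda^2}\,\frac{D(t)}{q(t)} .$$
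The upper bound in (1) follows because $(e+1)e^e/4<15$.

*Lower bound.* By (7), the interval $\{s:\Lambda(s)<4\}$ has length at most $4.08$. By (8), $D$ decays at exponential rate at least $0.31$ on either side of it. Hence
$$\ell/2=\int D\le(4.08+2/0.31)\,D(T)\le11\,D(T).$$

Put $y=t+\delta$. Both $T$ and $y$ lie in $\{s:\Lambda(s)\le\Lambda+1\}$, so (7) gives
$$y-T\le\frac{\Lambda+1}{1-e^{-5}}\le1.26\,\Lambda .$$
Apply (4) with $s=T$ and $\lambda=\delta/(y-T)$, so that $\lambda T+(1-\lambda)y=t$. The bracket in (4) is at least $e^{1-e}q(t)$, which is less than $1$. Thus
$$D(t)\ \ge\ \frac{\delta^2}{1.26^2\Lambda^2}\;e^{1-e}q(t)\;\frac{\ell}{22}.$$
Finally, $\theta_t>0.31$ by (8), and $0.31\,e^{1-e}/(22\cdot1.26^2)>1/700$. ∎

**Corollary 6.** Masks that hide only features with zero coefficients contribute nothing to $\Gamma^0$. If no other mask occurs, then $\Delta(0,\cdot)=0$.

For part 1, apply Theorem 3(b) to each remaining mask, and let $T$ be the largest of the finitely many turning points. Then $C^*=P(Y>\sigma(T))$ is positive, and Lemma 2 applies.

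For part 2, the risk density given any incomplete mask is the risk density of group 0. Theorem 5 therefore gives the same $\tau$ for every mask. So $\Gamma_S(y)\ge0$ for $y>\tau$. Moreover, $\Gamma_S(y-)>0$ if $\beta_{S^c}\neq0$ and $P(Y>y\mid G=0)>0$. Lemma 2 completes the proof. ∎

**Corollary 7.** On $\{\xi=1_S\}$ we have $\hat Y=\mathbb E[Y\mid Z_S]$. The bounds (1) hold for each $S$ with the same density $q$, and are trivial when $\beta_{S^c}=0$. Average them over the mask distribution of group $g$. The last assertion compares the lower bound for $\Gamma^0$ with the upper bound for $\Gamma^1$. ∎

**Proposition 8.** If $X_H\ne0$, the record is complete and $\hat Y=Y$. Otherwise, $\hat Y=h(W)$, where $h(W)=\mathbb E[Y\mid W,X_H=0]$.

Since $\xi\perp Z$, the value $h(W)$ is a convex combination of $f_0(W)$ and $M=\mathbb E[Y\mid W,B]$. Hence $h(W)\le M$ almost surely on $B$, with equality if $P(B)=1$.

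Non-users receive the score $h(W)$ whatever their mask, so they contribute equally to both groups. The difference between the groups is therefore
$$(m^1-m^0)\,P(B)\,\big[P(Y>y\mid B)-P(h(W)>y\mid B)\big].$$
The bracket is at least $\Gamma_B(y)$, and Theorem 3 gives the sign of $\Gamma_B$. ∎

## D Limits of the results

**Example D.1 (No universal selection rate).** Let $V$ have density $2v$ on $(0,1)$, let $N$ be independent and uniform on $(-1,1)$, and put $Y=V+\varepsilon N$. The pair $(Y,V)$ is log-concave, and $M=V$. For $\varepsilon<t<1-\varepsilon$,
$$\Gamma(t)=t^2-\mathbb E(t-\varepsilon N)^2=-\varepsilon^2/3<0 .$$
Over-selection thus persists down to selection rates of order $\varepsilon$.

**Example D.2 (Two incomplete records).** For large $a$, let $(Y,V)$ have density proportional to $e^{-v}$ on the convex set
$$v>0,\qquad \max(v-1,\ 3v-2a-2)<y<\min(v+1,\ 2a+1-v).$$
Let $V'=V+N$, with $N$ independent and uniform on $(-\frac18,\frac18)$. The vector $Z=(Y,V,V')$ is log-concave. Hiding its first feature gives the score
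$$M=\mathbb E[Y\mid V,V']=\min(V,a)+(V-a-\tfrac12)_+ .$$
Hiding its first two features gives $M'=\mathbb E[M\mid V']$.

Given $V'$, the variable $V$ lies in an interval of length $\frac14$, so $M-a$ cannot take both signs. By the argument for (2), $\mathbb E(M-t)_+-\mathbb E(M'-t)_+$ vanishes at $t=a$. It is positive at $t=a+\frac18$, since $M-t$ takes both signs when $V'$ is near $a+\frac58$.

Hence $P(M'>t)>P(M>t)$ for some $t\in(a,a+\frac18)$. At this threshold $0<q(t)=O(e^{-a})$, while $\sup q$ stays bounded away from zero. So $\Lambda(t)$ can be made arbitrarily large.

**Example D.3 (A protective feature with true zeros).** Let $W$ be standard normal. Independently, let $Z_1$ be zero with probability $\frac12$ and uniform on $(3,4)$ otherwise. Put $Y=W-Z_1$, and let the overall reporting rate of $Z_1$ be $\frac12$, with $m^0<m^1$.

A recorded zero comes from a user with probability $\frac13$, so $h(W)=W-\frac76$. This exceeds $Y$ for every user. The formula in the proof of Proposition 8 shows that the less documented group is over-selected at every threshold.

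If missingness indicators were available, hidden records would instead be scored $W-\frac74$. Since $P(Y>t)\ge\frac12P(W>t)>P(W-\frac74>t)$ for large $t$, the same group would then be under-selected at high thresholds.
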